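**A short proof of the comparison between convex hull pricing and its modification for single-period uninode markets with fixed load**

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a single-period uninode power market with a fixed positive load, in which the generators have start-up costs, convex variable costs and zero minimum output limits. Borokhov modified convex hull pricing for this market by computing lost profits only over zero output and a small neighborhood of the attainable outputs. He showed that the modification matters only for units whose average cost keeps falling beyond the load, and that it neither lowers the prices nor raises the total uplift. We give a short elementary proof of these results. One argument, based on the concavity of an online unit's profit, treats the original, the modified and all intermediate feasible sets together. It uses no conjugate functions, convex hulls of costs or subdifferential calculus, and it applies to neighborhoods of any positive size.

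## 1. Introduction

When generators have start-up costs, there may be no uniform price at which all of them want to follow the least cost dispatch. The market operator then makes up their lost profits with uplift payments. Convex hull pricing (CHP), due to Ring (1995), Hogan and Ring (2003), and Gribik, Hogan, and Pope (2007), chooses a price that minimizes the total of these payments. Hua and Baldick (2017) computed such prices from a convex primal problem. Zhao et al. (2021) examined how the prices depend on the formulation of the commitment problem and gave sufficient conditions for a reformulation to preserve them.

Borokhov (2016) observed that CHP compensates a generator even for outputs that the system could never accept. His modified CHP restricts each generator to zero output and an $\varepsilon$-neighborhood of its attainable outputs. His main result concerns a single-period uninode market with fixed load, convex variable costs and zero minimum output limits. It is given in his Propositions 3–6 and Section 5 (we use the numbering of the revised version) and has the following parts.

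- The new lower output limits can be dropped for all units. The new upper limits can be dropped for all except the *large natural monopoly generating units* (LNMGUs), whose average cost keeps falling beyond the load. This preserves the prices, the profits at those prices and the dual value. In particular, the two methods agree if there is no LNMGU.
- One suitably chosen LNMGU can stand in for all of them when the prices are computed.
- The modified prices are no lower than the CHP prices, and the total uplift is no higher.
- The set of modified prices has a limit as $\varepsilon\to+0$.

The original proof expresses the profit functions as Fenchel conjugates, compares the closed convex hulls of three restrictions of each cost function, and inverts the resulting subgradient relations. The lower and the upper limits are removed in separate arguments. Borokhov (2017) extends the pricing method to more general markets and recalls the result. We know of no proof other than the original one.

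As a consequence of his reductions, Borokhov (2016, Section 5) finds that both methods maximize the same concave function under different price caps. That description is his. Our contribution is to prove it first, directly from the definitions, and for all feasible sets between the modified and the original ones. The four statements above then follow by comparing caps. The tools are two textbook facts (see Rockafellar, 1970): the basic inequality for a Lagrangian dual function, which we rederive, and the fact that a concave function lies above its chords.

Sections 2 and 3 set up the model and the attainable outputs. Section 4 gives the price cap description and the first two statements, and Section 5 gives the last two. Examples, a discussion and the conclusion occupy Sections 6–8. The two proofs on which the rest depends form the Appendix.

## 2. The market model and convex hull pricing

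### 2.1 The centralized dispatch

Let $I$ be a finite set of units with capacities $G_i>0$, and let the load satisfy $0<d\le\sum_{i\in I}G_i$. Unit $i$ has a start-up cost $w_i\ge0$ and a variable cost $c_i$ that is continuous, convex and non-decreasing on $[0,G_i]$, with $c_i(0)=0$.

Being online with zero output is never cheaper than being offline, and every feasible set considered here allows a unit to be offline. We can therefore omit the status variables and use the lower semicontinuous cost given by $f_i(0)=0$ and $f_i(g)=w_i+c_i(g)$ for $g>0$. The least cost of serving the load is

$$\nu=\min\Big\{\sum_{i\in I}f_i(g_i)\ \Big|\ 0\le g_i\le G_i,\ \sum_{i\in I}g_i=d\Big\}.\qquad(1)$$

We fix a minimizer $g^*$.

### 2.2 The decentralized dispatch

Let $Z=(Z_i)_{i\in I}$ be a family of closed sets with $\{0,g_i^*\}\subseteq Z_i\subseteq[0,G_i]$. At a price $p\in\mathbb R$, the maximum profit of unit $i$ on $Z_i$ is

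$$\pi_i^Z(p)=\max_{g\in Z_i}\,[pg-f_i(g)].\qquad(2)$$

We call a maximizer a *best response*, and we write $\pi_i(p)$ for the value obtained with $Z_i=[0,G_i]$. Then $0\le\pi_i^Z\le\pi_i$. Each $\pi_i^Z$ is convex and $G_i$-Lipschitz, since it is a maximum of affine functions with slopes in $[0,G_i]$.

Let $A_i(g)=[w_i+c_i(g)]/g$ be the average cost. The *minimum economic output* $e_i$ is $0$ if $w_i=0$, and is the smallest minimizer of $A_i$ on $(0,G_i]$ if $w_i>0$. (This is Borokhov's $g_i^{ec.\min}$. His defining condition $A_i(g)\in\partial c_i(g)$ rearranges to $w_i+c_i(y)\ge A_i(g)y$ for all $y$, which says that $g$ minimizes $A_i$.) For $w_i>0$,

$$A_i\text{ is strictly decreasing on }(0,e_i].\qquad(3)$$

Indeed, let $0<a<z\le e_i$. The concave function $g\mapsto A_i(a)g-w_i-c_i(g)$ vanishes at $a$ and is positive at $e_i$. Hence it is positive at $z$, that is, $A_i(z)<A_i(a)$.

### 2.3 The dual problem

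The prices associated with $Z$ are the maximizers of the dual function:

$$L_Z(p)=pd-\sum_{i\in I}\pi_i^Z(p),\qquad P(Z)=\arg\max_{p\in\mathbb R}L_Z(p).\qquad(4)$$

The uplift of unit $i$ is its lost profit $\pi_i^Z(p)-[pg_i^*-f_i(g_i^*)]\ge0$. Summing over the units gives the total uplift

$$\nu-L_Z(p)\ge0.\qquad(5)$$

CHP is the case $Z_i=[0,G_i]$ for all $i$, and its price set is denoted by $P^+$.

*Proposition 1*: Let $p\in P(Z)$.

- At the price $p$, each unit $i$ has a best response $a\le d$ and a best response $b\ge d-\sum_{j\ne i}G_j$.
- If $P(Z)$ has more than one element, the total uplift at $p$ is zero.

*Proof.* See the Appendix.

The second part corresponds to Proposition 1 of Borokhov (2016). The first part takes the place of his observation that subgradients outside the attainable range do not affect the prices.

## 3. The attainable outputs

Borokhov calls a feasible schedule *attainable* if no cheaper feasible schedule can be obtained from it by lowering outputs and switching units off. Under a fixed load, no output can be lowered unless another is raised. Hence, as in his Proposition 2, every output vector feasible in (1) is attainable once the idle units are switched off. The attainable outputs of unit $i$ thus form the interval $[\ell_i,m_i]$, where

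$$\ell_i=\max\Big(d-\sum_{j\ne i}G_j,\ 0\Big),\qquad m_i=\min(d,G_i).\qquad(6)$$

In particular, $g_i^*\in[\ell_i,m_i]$, and the best response $b$ of Proposition 1 satisfies $b\ge\ell_i$.

## 4. The modified pricing method

### 4.1 The modified and the intermediate feasible sets

We write $\varepsilon>0$ for a vector $(\varepsilon_i)_{i\in I}$ with positive entries. The modified CHP uses the family $Y(\varepsilon)$ defined by

$$Y_i(\varepsilon)=\{0\}\cup\big([\ell_i-\varepsilon_i,\ m_i+\varepsilon_i]\cap[0,G_i]\big).\qquad(7)$$

Its prices are $\tilde P(\varepsilon)=P(Y(\varepsilon))$, and the market is settled in the limit $\varepsilon\to+0$.

We call a family $Z$ of closed sets *admissible* if there is an $\varepsilon>0$ such that $Y_i(\varepsilon)\subseteq Z_i\subseteq[0,G_i]$ for all $i$. Both pricing methods use admissible families.

### 4.2 The price cap description

Unit $i$ is an LNMGU if $e_i>d$, and otherwise we call it *ordinary*. Let $\hat I$ be the set of LNMGUs and $\breve I$ the set of ordinary units. Every LNMGU has $w_i>0$ and $G_i>d$. For an admissible $Z$, put

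$$F(p)=pd-\sum_{i\in\breve I}\pi_i(p),\qquad \kappa(Z)=\min_{i\in\hat I}\ \min_{g\in Z_i\setminus\{0\}}A_i(g),\qquad(8)$$

where a minimum over an empty $\hat I$ is $+\infty$. The function $F$ does not depend on $Z$. The *cap* $\kappa(Z)$ is the price above which some LNMGU can make a positive profit.

*Proposition 2*: For every admissible family $Z$,

- $P(Z)=\arg\max_{p\le\kappa(Z)}F(p)$;
- at each $p\in P(Z)$ we have $\pi_i^Z(p)=\pi_i(p)$ for $i\in\breve I$ and $\pi_i^Z(p)=0$ for $i\in\hat I$, and hence $L_Z(p)=F(p)$.

*Proof.* See the Appendix.

### 4.3 Removing the additional output limits

Borokhov's reductions involve two more families. The family $\hat Y(\varepsilon)$ drops all the lower limits, so that $\hat Y_i(\varepsilon)=[0,\min(m_i+\varepsilon_i,G_i)]$. The family $\breve Y(\varepsilon)$ uses $\hat Y_i(\varepsilon)$ for the LNMGUs and $[0,G_i]$ for the ordinary units. The next statement contains his Propositions 3, 4 and 5.

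*Proposition 3*: Let $\varepsilon>0$.

- The families $Y(\varepsilon)$, $\hat Y(\varepsilon)$ and $\breve Y(\varepsilon)$ have the same price set. At each of these prices they give the same individual maximum profits, the same uplifts and the same dual value.
- If $\hat I=\emptyset$, all these quantities coincide with those of CHP.
- Let $Z$ be admissible and $\hat I\ne\emptyset$. If some LNMGUs are deleted from (4), and at least one unit attaining $\kappa(Z)$ is kept, then the price set is unchanged.

*Proof.* The three families are admissible. In each of them, the set of an LNMGU lies in $[0,d+\varepsilon_i]$ and contains $\min(d+\varepsilon_i,e_i)$. By (3) and the definition of $e_i$, all three have the cap

$$\kappa_\varepsilon=\min_{i\in\hat I}A_i\big(\min(d+\varepsilon_i,e_i)\big).\qquad(9)$$

Proposition 2 now gives the first claim. It also gives the second, since all caps are $+\infty$ when $\hat I=\emptyset$.

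For the third claim, the smaller market is feasible because the retained LNMGU has $G_i>d$. Deleting units leaves each $m_i$ unchanged and can only raise $\ell_i$, so the remaining sets are still admissible. Neither $F$ nor the cap changes, and Proposition 2 applies again. ■

## 5. The set of market prices

The function $F$ is continuous and concave, and it equals $pd$ for $p\le0$. If it has maximizers on $\mathbb R$, they form a closed interval with endpoints $0\le\alpha\le\beta\le+\infty$. Otherwise $F$ is strictly increasing, and we put $\alpha=\beta=+\infty$. In both cases $F$ increases strictly up to $\alpha$, is constant from $\alpha$ to $\beta$, and decreases strictly after $\beta$.

By Proposition 2 and (5), an admissible family with cap $\kappa$ therefore has the price set $Q(\kappa)$ and, if this set is nonempty, the total uplift $U(\kappa)$, where

$$Q(\kappa)=[\min(\alpha,\kappa),\ \min(\beta,\kappa)]\cap\mathbb R,\qquad U(\kappa)=\nu-F(\min(\alpha,\kappa)).\qquad(10)$$

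The price set is empty only if $\alpha=+\infty$ and $\hat I=\emptyset$, and then it is empty for both methods. This can happen only when $d=\sum_iG_i$ (see Step 4 in the Appendix and Example 2).

The cap of CHP is $\kappa^+=\min_{i\in\hat I}A_i(e_i)$. Put also $\kappa_0=\min_{i\in\hat I}A_i(d)$. From (3), (9) and continuity,

$$\kappa^+\le\kappa_\varepsilon\le\kappa_0,\qquad \kappa_\varepsilon\to\kappa_0\ \text{ as }\varepsilon\to+0.\qquad(11)$$

*Proposition 4*: Let $\varepsilon>0$ and $P^+\ne\emptyset$.

- If $\kappa^+<\min(\alpha,\kappa_\varepsilon)$, then $P^+=\{\kappa^+\}$, every price in $\tilde P(\varepsilon)$ exceeds $\kappa^+$, and the modified CHP has a strictly smaller total uplift than CHP.
- Otherwise $P^+\subseteq\tilde P(\varepsilon)$, every price in $\tilde P(\varepsilon)\setminus P^+$ exceeds all prices in $P^+$, and the two total uplifts are equal.

*Proof.* Compare $P^+=Q(\kappa^+)$ with $\tilde P(\varepsilon)=Q(\kappa_\varepsilon)$. In the first case $Q(\kappa^+)=\{\kappa^+\}$, while $Q(\kappa_\varepsilon)$ starts at $\min(\alpha,\kappa_\varepsilon)$, and $F$ increases strictly between these two points. In the second case $\min(\alpha,\kappa^+)=\min(\alpha,\kappa_\varepsilon)$, so the left endpoints agree and so do the uplifts. The right endpoints satisfy $\min(\beta,\kappa^+)\le\min(\beta,\kappa_\varepsilon)$. ■

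This contains Borokhov's Proposition 6 and his comparison of the uplifts. His four cases assume $\hat I\ne\emptyset$ and $\varepsilon_i<e_i-d$ for $i\in\hat I$, so that $\kappa^+<\kappa_\varepsilon$. In his order, they are

$$\beta<\kappa^+,\qquad \alpha<\kappa^+\le\beta,\qquad \alpha=\kappa^+,\qquad \kappa^+<\alpha.$$

In the first of them both price sets equal $[\alpha,\beta]$ by (10). In the second, $P^+$ has more than one element, so both uplifts vanish by Proposition 1. Only the fourth gives a strict reduction of the uplift.

*Proposition 5*: Let $P^+\ne\emptyset$ and let $\varepsilon\to+0$.

- The endpoints of $\tilde P(\varepsilon)$ converge to those of $Q(\kappa_0)$.
- At each $p\in Q(\kappa_0)$, the profit $\pi_i^{Y(\varepsilon)}(p)$ tends to $\pi_i(p)$ for $i\in\breve I$ and to $0$ for $i\in\hat I$. The total uplift tends to $U(\kappa_0)$.
- Proposition 4 holds for the limiting prices and uplift, with $\kappa_0$ in place of $\kappa_\varepsilon$.

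*Proof.* The first claim follows from (10) and (11). For the second, the price $p_\varepsilon=\min(p,\kappa_\varepsilon)$ lies in $Q(\kappa_\varepsilon)$ and tends to $p$. Apply Proposition 2 at $p_\varepsilon$ and use the Lipschitz constants $G_i$, which do not depend on $\varepsilon$. This gives the limits of the profits, and the total uplift tends to $\nu-F(p)=U(\kappa_0)$. The third claim holds because the proof of Proposition 4 used only (10) and $\kappa^+\le\kappa_\varepsilon$. ■

## 6. Examples

*Example 1.* Formula (10) handles Examples 3–5 of Borokhov (2016) together. Let unit 1 have $w_1>0$, $c_1(g)=r_1g$ and $G_1>d$. Let unit 2 have $w_2=0$ and $c_2(g)=r_2g$. Unit 1 is then the only LNMGU, and we assume

$$\kappa^+=r_1+w_1/G_1<r_2<r_1+w_1/d=\kappa_0.$$

Here $F(p)=pd-G_2\max(p-r_2,0)$ and $P^+=\{\kappa^+\}$. The least cost is $\nu=r_2d$ if $G_2\ge d$, and $\nu=\kappa_0d$ otherwise.

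| Case | $\alpha,\ \beta$ | CHP uplift | Limiting modified prices | Limiting modified uplift |
|---|---|---|---|---|
| $G_2>d$ | $r_2,\ r_2$ | $(r_2-\kappa^+)d$ | $\{r_2\}$ | $0$ |
| $G_2=d$ | $r_2,\ +\infty$ | $(r_2-\kappa^+)d$ | $[r_2,\kappa_0]$ | $0$ |
| $G_2<d$ | $+\infty,\ +\infty$ | $(\kappa_0-\kappa^+)d$ | $\{\kappa_0\}$ | $(\kappa_0-r_2)G_2$ |

*Example 2.* Take a single unit with $G_1=d=1$, $w_1=0$ and $c_1(g)=1-\sqrt{1-g^2}$. For $p\ge0$ we get $F(p)=1+p-\sqrt{1+p^2}$, which is strictly increasing. Neither method has a price. Borokhov (2016) states that the price sets are always nonempty, which overlooks this boundary case of a full load and an infinite marginal cost at capacity. The hypothesis $P^+\ne\emptyset$ in Propositions 4 and 5 excludes only markets with no prices to compare.

## 7. Discussion

The proof is short because it does not determine any supply curve. The original argument shows that the convexified supply curves of a unit agree on suitable output ranges at every price, and for this it needs the convex hulls of the restricted costs. We examine only a price that is already optimal. Proposition 1 locates two best responses at that price. If an ordinary unit could do better outside its restricted set, concavity would give it a better output inside the set as well. This disposes of the lower and the upper limits together, without passing through intermediate dual problems.

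The argument also shows the role of $\varepsilon>0$: it supplies the outputs just below $\ell_i$ and just above $d$ that produce the contradiction. This margin cannot be omitted. For one unit with $G_1=2$, $d=1$, $w_1=0$ and $c_1(g)=g^2/2$, every admissible family has the single price $1$, whereas $Z_1=\{0,1\}$ has the price set $[1/2,+\infty)$.

We make no claim about nonzero minimum output limits, price-sensitive load, several periods or networks. Borokhov (2017) shows that with nonzero minimum output limits the modification can matter even for a unit with convex cost.

## 8. Conclusion

Consider a single-period uninode market with a fixed positive load, convex variable costs and zero minimum output limits. For feasible sets between the modified and the original ones, the prices and uplifts depend on the sets only through one number, the lowest average cost available to an LNMGU. We proved this directly from the definitions. Borokhov's reduction to LNMGUs, his comparison of prices and uplifts, and his limit as $\varepsilon\to+0$ follow by computing that number.

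## Appendix

*Proof of Proposition 1*: Take any price $q$ and a best response $g_j$ of each unit $j$ at $q$. The output $g_j$ is still available at $p$, so $\pi_j^Z(p)\ge\pi_j^Z(q)+(p-q)g_j$. Summing over $j$ and using $p\in P(Z)$ gives

$$0\le L_Z(p)-L_Z(q)\le(p-q)\Big(d-\sum_{j}g_j\Big).\qquad(12)$$

If $q<p$, then $\sum_jg_j\le d$, and so $g_i\le d$. If $q>p$, then $\sum_jg_j\ge d$, and so $g_i\ge d-\sum_{j\ne i}G_j$. Let $q$ tend to $p$ from below and from above, and let $a$ and $b$ be respective limit points of $g_i$ in the compact set $Z_i$. They are best responses at $p$, because $f_i$ is lower semicontinuous and $\pi_i^Z$ is continuous.

If $P(Z)$ has two elements, choose $q$ strictly between them. Applying (12) to both gives $\sum_jg_j=d$. Hence $\nu\le\sum_jf_j(g_j)=L_Z(q)\le L_Z(p)\le\nu$, by (1) and (5). ■

*Proof of Proposition 2*: In Steps 1–3 we fix a price $p\in P(Z)$. For a given unit $i$, put

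$$v=\pi_i^Z(p)\ge0,\qquad h(g)=pg-w_i-c_i(g).$$

The function $h$ is concave on $[0,G_i]$, and $h(g)=g\,[p-A_i(g)]$ for $g>0$. We have $h\le v$ on $Z_i$, with equality at every nonzero best response. Proposition 1 provides best responses $a\le d$ and $b\ge\ell_i$.

*Step 1: an LNMGU has $v=0$.* By admissibility, $Z_i$ contains a point $z$ with $d<z\le e_i$. If $a>0$, then (3) gives $p-A_i(z)>p-A_i(a)=v/a\ge0$. Since $z>a$, it follows that $h(z)>h(a)=v$, which is impossible. So $a=0$ and $v=0$.

*Step 2: an ordinary unit has $v=\pi_i(p)$.* Otherwise $h(y)>v$ for some $y\in(0,G_i]$. This $y$ is not in $Z_i$, so $y<\ell_i$ or $y>d$. We choose a point $t$ with $h(t)\ge v$ as follows.

- If $y<\ell_i$, take $t=b$, which is nonzero because $b\ge\ell_i>y$.
- If $y>d$ and $v>0$, take $t=a\le d$, which is nonzero because $v>0$.
- If $y>d$ and $v=0$, take $t=e_i\le d$. For $w_i=0$ we have $h(e_i)=h(0)=0$. For $w_i>0$, the inequality $h(y)>0$ gives $p>A_i(y)\ge A_i(e_i)$, so $h(e_i)>0$.

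By concavity, $h>v$ on the open interval between $t$ and $y$. This interval contains the outputs just below $\ell_i$ in the first case, and the outputs just above $d$ in the other two. By (7) these outputs belong to $Z_i$, which contradicts $h\le v$ on $Z_i$.

*Step 3: the price set.* By (8), all LNMGUs have $\pi_i^Z(q)=0$ exactly when $q\le\kappa(Z)$. Steps 1 and 2 therefore give $p\le\kappa(Z)$ and $L_Z(p)=F(p)$. Since $\pi_i^Z\le\pi_i$, every $q\le\kappa(Z)$ satisfies

$$F(q)\le L_Z(q)\le L_Z(p)=F(p).$$

So $p$ maximizes $F$ under the cap. If $q$ is any other such maximizer, equality holds throughout, and $q\in P(Z)$. This proves the proposition whenever $P(Z)\ne\emptyset$.

*Step 4: existence of prices.* Suppose first that $d<\sum_iG_i$. The outputs $z_i=\max Z_i\ge\min(d+\varepsilon_i,G_i)$ have a sum greater than $d$. The bounds $L_Z(q)\le qd$ and $L_Z(q)\le q(d-\sum_iz_i)+\sum_if_i(z_i)$ show that the continuous function $L_Z$ tends to $-\infty$ in both directions. Hence $P(Z)\ne\emptyset$.

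Now suppose that $d=\sum_iG_i$. There is no LNMGU, so the cap is infinite and $F$ is the dual function of CHP. If $F$ has a maximizer $q$, Proposition 1 applied to CHP shows that each $G_i$ is a best response at $q$. Then $F(q)=\sum_if_i(G_i)=\nu$, and $F\le L_Z\le\nu$ gives $q\in P(Z)$, so $P(Z)\ne\emptyset$. If $F$ has no maximizer, Step 3 shows that $P(Z)$ is empty too, and the proposition holds. ■

## References

Borokhov, V. (2016). Modified convex hull pricing for fixed load power markets. arXiv:1612.04607.

Borokhov, V. (2017). Modified convex hull pricing for power markets with price-sensitive load. arXiv:1702.03738.

Gribik, P. R., Hogan, W. W., and Pope, S. L. (2007). Market-clearing electricity prices and energy uplift. Working paper, Harvard University.

Hogan, W. W., and Ring, B. J. (2003). On minimum-uplift pricing for electricity markets. Working paper, Harvard University.

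Hua, B., and Baldick, R. (2017). A convex primal formulation for convex hull pricing. *IEEE Transactions on Power Systems*, 32(5). arXiv:1605.05002.

Ring, B. J. (1995). *Dispatch based pricing in decentralised power systems*. Ph.D. thesis, University of Canterbury.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Zhao, F., Schiro, D., Zhao, J., Zheng, T., and Litvinov, E. (2021). On the formulation dependence of convex hull pricing. Preprint, ISO New England, available at Optimization Online.
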